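# LIMITS TO ROBUST ESTIMATION OF LOCATION IN A GAUSSIAN MODEL WITH KNOWN CORRELATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper considers estimation of location over Andrews' shrinking neighborhoods of a stationary Gaussian process. The correlations are known and may have either sign, loss is quadratic, and all estimators are allowed to compete. The bounds that define the dependence neighborhoods are assumed to leave a small, explicit amount of slack.

Two results are obtained. First, suppose the errors form a stochastic cycle with odd period $s\ge3$ and damping factor $r\uparrow1$. Under contamination of size $t/\sqrt n$, the asymptotic minimax risk is equivalent to $2t^2\log[1/(1-r)]/(s-2)^2$. It is attained by an M-estimator whose $\psi$ function is a truncated Chebyshev polynomial of degree $s-2$. In the limit, the best Huber estimator has $(s-2)^2$ times this risk, and for $s\ge5$ every monotone M-estimator has at least four times this risk.

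Second, for every correlation structure that satisfies the mixing condition, the minimax risk is at least $c^*\approx0.9797$ times that of the best M-estimator. The constant $c^*$ is explicit. For contamination and variational neighborhoods of every size, it cannot be increased.

## I. INTRODUCTION

An optimality theorem in robust statistics usually refers to a class of estimators. Its practical content is often a further claim, namely, that a simple member of the class is nearly as good as the best one. Something may be lost at each of these two steps. This paper measures both losses in the location model

$$Y_j=\theta+U_j,\qquad j=1,\dots,n,$$

where the errors are approximately a stationary Gaussian process.

Andrews (1988), extending Bickel (1981), surrounds the Gaussian process by shrinking neighborhoods and finds the minimax weighted M-estimator. His method covers a set of correlation matrices with a nonnegative boundary, and also a single known matrix. In his calculations, which use nonnegative AR(1) and MA(1) correlations, the optimal $\psi$ function is monotone. Hence the contamination, variational, and Kolmogorov problems share a solution. Moreover, an estimator of Huber (1964) type comes within 0.1% of the optimal risk, and he recommends its use.

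Other work on location with dependent data includes Gastwirth and Rubin (1975) and Lee and Martin (1986), who compare the variances of particular estimators. Portnoy (1977, 1979) derives first order optimal M-estimators for weakly dependent moving averages. For independent data, Rieder (1994) gives the general theory of minimax mean squared error among asymptotically linear estimators.

The standard comparison between linear and arbitrary estimators comes from Gaussian shift models. There, nonlinear estimators can improve on minimax linear ones (Sacks and Strawderman, 1982). For a linear functional on a convex set, the ratio of the two risks is at most 1.25 (Ibragimov and Has'minskii, 1984; Donoho et al., 1990; Donoho, 1994).

We consider Andrews' model with a known correlation matrix and find that the two losses are very different in size.

The loss from using a Huber estimator is unbounded, even for a fixed neighborhood size and ARMA errors. For highly persistent seasonal errors we determine the minimax risk among all estimators to first order. It is governed by the least odd number of seasonal frequencies, with signs and repetitions allowed, whose sum is a multiple of $2\pi$. For a cycle of even period the median is optimal in the limit. For a cycle of period seven under contamination, an optimal $\psi$ function is an oscillating quintic with constant tails, and the best Huber estimator has 25 times its risk in the limit.

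The loss from restricting attention to M-estimators is small, and we find its exact worst case for contamination and variational neighborhoods. The role of the constant 1.25 is played by $1/c^*\approx1.021$. The lower bound uses Donoho's idea of a hardest one-dimensional subproblem, together with a contraction property of Gaussian smoothing. The seasonal examples show that this bound is sharp.

Section II states the problem. Section III gives the results, and Section IV evaluates the constants. Section V concludes. Proofs are in the Appendix (Section VI).

## II. STATEMENT OF THE PROBLEM

**2.1.** The parametric distribution is that of a stationary Gaussian process with mean $\theta$, variance one, and known correlation matrix $\Omega=(\rho_{j-k})$. Its marginal distribution and density are $\Phi_\theta$ and $\varphi_\theta$, and we write $\varphi=\varphi_0$. Its strong mixing numbers are $\alpha_\Omega(l)$.

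**ASSUMPTION MIX:** $\sum_l\alpha_\Omega(l)^\tau<\infty$ for some $\tau\in(0,1)$.

The bivariate normal orthant formula gives $|\rho_l|\le2\pi\alpha_\Omega(l)$. Since $\alpha_\Omega$ is nonincreasing, both $\sum|\rho_l|$ and $\sup l|\rho_l|$ are finite.

**2.2.** Fix $t>0$. For $i=C,V,K$, the neighborhood $\mathcal F^i_n(\theta)$ consists of the distributions of processes $\{Y_j\}$ that satisfy the following three conditions.

**ASSUMPTION F1:** The strong mixing numbers are at most $\alpha(l)$, $l\ge1$.

**ASSUMPTION F2:** For $i=C$, each marginal distribution has the form $(1-t/\sqrt n)\Phi_\theta+(t/\sqrt n)G_j$, where $G_j$ is arbitrary. For $i=V$ or $K$, each marginal is at distance less than $t/\sqrt n$ from $\Phi_\theta$ in the variational or Kolmogorov metric, respectively.

**ASSUMPTION F3:** Each bivariate distribution is within Prohorov distance $d(n)$ of its parametric counterpart.

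Here $\alpha(\cdot)$ and $d(\cdot)$ are any sequences such that $\sum\alpha(l)^\tau<\infty$ for some $\tau\in(0,1)$, $d(n)\to0$, and

$$\alpha(l)\ge\alpha_\Omega(l)+l^{-2},\qquad n^{1/10}d(n)\to\infty. \tag{1}$$

**Comment:** Andrews leaves the metric in F3 and the two sequences unspecified, and his risk formulas do not involve them. Condition (1) gives the room to perturb the dependence structure that our lower bounds use. It can be met whenever MIX holds.

**2.3.** The risk of an arbitrary sequence of estimators $T=\{T_n\}$ is

$$R_i(T)=\sup_{a>0}\ \limsup_{n\to\infty}\ \sup_{|\theta|\le1}\ \sup_{F\in\mathcal F_n^i(\theta)}E_F\min\{n(T_n-\theta)^2,a\}.$$

The minimax risk is $R_i^*=\inf_TR_i(T)$.

**2.4.** Throughout, $Z$ is standard normal, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\varphi)$. Let $H_k$ be the orthonormal Hermite polynomials, so that $H_1(y)=y$. For a function $u$, write $u_k=\langle u,H_k\rangle$. By Mehler's formula, the long run variance of $u(U_j)$ under the parametric distribution is

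$$\sigma^2(u)=\sum_{k\ge1}w_ku_k^2,\qquad w_k=\sum_{l=-\infty}^{\infty}\rho_l^k .$$

The $w_k$ are bounded and nonnegative. Also $w_k>0$ for $k\ge2$. Indeed, $w_k$ is the value at zero of the $k$-fold convolution of the spectral density, and the spectral density of a strong mixing Gaussian process is positive almost everywhere. Let $W$ be the operator that multiplies $u_k$ by $w_k$.

For odd $u$, define the maximum biases

$$b_C(u)=t\operatorname{ess\,sup}|u|,\qquad b_V(u)=2b_C(u),\qquad b_K(u)=t\int|du|,$$

where $\int|du|$ is the essential total variation. Note that $b_K\ge b_V$.

**2.5.** Normalize $\psi$ functions by $\psi_1=1$. Andrews' class consists of weighted M-estimators with bounded Lipschitz $\psi$, with corresponding conditions in variation norm when $i=K$. We use his results for a known matrix (Andrews, 1988, Theorems 1–3 and 6, and Comment (ii) to Theorem 4). They state that equal weights and odd $\psi$ functions suffice, and that the risk of such an estimator is

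$$J_i(\psi)=b_i(\psi)^2+\sigma^2(\psi).$$

Thus the infimum of the risk over his class is

$$R_i^M=\min\{J_i(\psi):\psi\text{ odd},\ \psi_1=1\}. \tag{2}$$

The minimum exists because minimizing sequences are bounded and $J_i$ is weakly lower semicontinuous on $L^2(\varphi)$. Smoothness can be omitted in (2) because convolution with a narrow smooth even probability density does not increase $b_i$ and changes $\psi$ arbitrarily little in $L^2(\varphi)$.

Let $[y]_{-b}^b$ denote $y$ truncated at $\pm b$. Let $R_i^{\rm Hub}$ be the infimum of $J_i$ over the Huber functions $\psi\propto[y]_{-b}^b$, $b>0$. Let $R_i^{\rm mon}$ be the infimum over nondecreasing $\psi$. Then

$$R_i^*\le R_i^M\le R_i^{\rm mon}\le R_i^{\rm Hub}.$$

The problem is to determine how far apart these risks can be.

## III. THEORETICAL RESULTS

### A. A Lower Bound for Arbitrary Estimators

Let $\epsilon=\pm1$ with equal probabilities. The Bayes estimator of $\epsilon$ from $X\sim N(\epsilon\sqrt z,1)$ is $\tanh(\sqrt zX)$, and its mean squared error is

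$$\mu(z)=e^{-z/2}E\operatorname{sech}(\sqrt zZ).$$

**LEMMA 1:** *Suppose MIX and (1) hold, and $i=C,V$, or $K$. Let $\psi$ solve (2), and put $B=b_i(\psi)$ and $x=[\sigma^2(\psi)-w_1]/B^2$. Then $0\le x\le1/2$, and*

$$R_i^*\ge w_1+B^2(1+x)^2\gamma^2\mu(\gamma^6x)\qquad\text{for all }\gamma\in(0,1]. \tag{3}$$

*In particular, $R_i^*\ge B^2$.*

### B. Seasonal Errors and Chebyshev $\psi$ Functions

Fix an integer $s\ge2$. Let $\Lambda$ be a symmetric random variable whose values are nonzero multiples of $2\pi/s$, modulo $2\pi$. Consider the correlations

$$\rho_l=r^{|l|}E\cos(l\Lambda),\qquad 0<r<1. \tag{4}$$

The spectral density is rational and positive, so the mixing numbers decay geometrically (Ibragimov and Rozanov, 1978) and MIX holds. The case $\Lambda=\pm2\pi/s$ is the stochastic cycle of period $s$ (see Harvey, 1989).

Let $p_k$ be the probability that the sum of $k$ independent copies of $\Lambda$ is zero modulo $2\pi$. If $p_k>0$ for some odd $k$, denote the least such $k$ by $m+2$. Otherwise put $m=\infty$. For the stochastic cycle, $m=s-2$ if $s$ is odd and $m=\infty$ if $s$ is even. Define

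$$D=1/(1-r),\qquad \ell=(2\log D)^{1/2},\qquad L=\ell+1.$$

**LEMMA 2:** *Under (4), there is a constant $c_s$ depending only on $s$ such that*

$$p_kD/k\le w_k\le2p_kD+c_s\min\{1,k/D\}\qquad\text{for all }k\ge1.$$

*Further, $p_k\ge p_j/s$ whenever $k-j$ is even and nonnegative.*

For odd $m$, let $\mathcal Q_m$ be the set of odd polynomials $q$ of degree at most $m$ with $q'(0)=1$. Put

$$N_C(q)=\max_{[-1,1]}|q|,\qquad N_V=2N_C,\qquad N_K(q)=\int_{-1}^1|q'|,\qquad e_i(m)=\min_{\mathcal Q_m}N_i .$$

Bernstein's inequality and its case of equality, applied to $q(\sin x)$, give $e_C(m)=1/m$ and $e_V(m)=2/m$. The unique minimizer is the normalized Chebyshev polynomial

$$q_m(x)=m^{-1}\sin(m\arcsin x).$$

**THEOREM 1:** *Suppose (1) and (4) hold. Fix $t$ and the distribution of $\Lambda$, and let $r\uparrow1$.*

*(a) If $m<\infty$, then $R_i^*\sim R_i^M\sim[e_i(m)\,t\ell]^2$ for $i=C,V,K$.*

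*(b) If $m<\infty$ and $i=C$ or $V$, this risk is attained by $\psi(y)\propto q_m([y/L]_{-1}^1)$. Conversely, if odd normalized functions $\psi^r$ satisfy $J_i(\psi^r)\sim R_i^*$, then $\psi^r(\ell x)/\ell\to q_m(x)$ in the weak-star topology of $L^\infty(-1,1)$.*

*(c) If $m<\infty$ and $i=C$ or $V$, then $R_i^{\rm Hub}/R_i^*\to m^2$. If also $m\ge3$, then $\liminf R_i^{\rm mon}/R_i^*\ge4$.*

*(d) If $m=\infty$, then $R_i^*$, $R_i^M$, and the value of $J_i$ at the median all converge to $\pi t^2/2$ for $i=C$, and to $2\pi t^2$ for $i=V,K$.*

**Comments:** (i) It is classical that a nonlinear transformation of Gaussian noise creates harmonics (e.g., Van Vleck and Middleton, 1966). Here the harmonic of order $m+2$ is aliased to frequency zero, where it is confounded with $\theta$. To suppress it, $\psi$ must resemble a polynomial of degree at most $m$ on $(-\ell,\ell)$. Minimizing the bias is then a Chebyshev problem. Part (a) shows that no other use of the data does better to first order.

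(ii) Since $m$ can be any odd number, $\sup_\Omega R_i^{\rm Hub}/R_i^M=\infty$ for every $t>0$ and $i=C,V$.

(iii) The Kolmogorov and variational problems separate when $3\le m<\infty$. Indeed, $N_K\ge N_V$, so $e_K(m)=2/m$ would force the minimizer of $N_K$ to be $q_m$. But $N_K(q_m)=2$.

(iv) The matrices (4) belong to Andrews' set $S$ with AR(1) boundary $r^{|l|}$. Theorem 1 concerns the risk at these matrices. It does not concern the maximum risk over $S$, which for M-estimators occurs at the boundary.

### C. The Sharp Efficiency Constant for M-Estimators

Define

$$c^*=\max_{0\le z\le1/2}\ \tfrac32(2z)^{1/3}\mu(z), \tag{5}$$

and let $z^*$ be a maximizer. Lemma A-1 implies that $c^*<1$.

**THEOREM 2:** *Suppose (1) holds and $t>0$.*

*(a) For every $\Omega$ that satisfies MIX, and $i=C,V,K$,*

$$R_i^*\ge w_1+c^*(R_i^M-w_1)\ge c^*R_i^M.$$

*(b) For $i=C$ and $V$, $\inf_\Omega R_i^*/R_i^M=c^*$. The infimum is approached by correlations of the form*

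$$\rho_l=r^{|l|}\{(1-\delta)\cos(2\pi l/5)+\delta\cos(2\pi l/3)\}. \tag{6}$$

**Comments:** (i) The estimator that approaches the bound is a one-step Huber estimator minus a multiple of the hyperbolic tangent of a truncated skewness statistic; see Eq. (A.6). Hyperbolic tangent rules also arise for a bounded normal mean (Casella and Strawderman, 1981). The problem that appears here is essentially that of estimating the cube root of such a mean.

(ii) Applied to the boundary matrix, part (a) also bounds the possible improvement in Andrews' problem of minimaxing over $S$. We do not claim that $c^*$ is sharp for that problem, or for $i=K$.

## IV. NUMERICAL RESULTS

Table 1 evaluates the limits in Theorem 1 for stochastic cycles under contamination. The last column comes from Eq. (A.4). The limits are taken on a logarithmic scale in $1-r$, and should not be read as approximations for moderate $r$.

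**Table 1.** Limits as $r\uparrow1$ for a Cycle of Period $s$

| $s$ | $q_m(x)$ | $R_C^*/(t^2\log D)$ | $R_C^{\rm Hub}/R_C^*$ | Lower bound for $R_C^{\rm mon}/R_C^*$ |
|---|---|---|---|---|
| 3 | $x$ | 2 | 1 | 1 |
| 5 | $x-\frac43x^3$ | 2/9 | 9 | 4 |
| 7 | $x-4x^3+\frac{16}5x^5$ | 2/25 | 25 | 400/81 |

For $s=5$, minimizing $\int_{-1}^1|1-cx^2|\,dx$ over $c$ gives $e_K(3)=2(2^{2/3}-1)$. Hence $R_K^*/R_V^*\to9(2^{2/3}-1)^2\approx3.11$.

By numerical quadrature, the maximand in (5) equals 0.97940, 0.97967, and 0.97955 at $z=0.40$, 0.42, and 0.43. Its maximum is $c^*\approx0.9797$, at $z^*\approx0.42$. These decimal values are not used in the proofs.

## V. CONCLUSION

With known Gaussian correlations and quadratic loss, going beyond M-estimators can reduce the maximum risk by at most the fraction $1-c^*$, or about 2%. For contamination and variational neighborhoods, reductions arbitrarily close to this occur.

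No bound of this kind holds for Huber estimators. With persistent seasonal errors, the optimal shape of $\psi$ depends on the arithmetic of the seasonal frequencies, and the Huber shape can be worse by an arbitrarily large factor.

## VI. APPENDIX

**LEMMA A-1:** *The function $(1+z)\mu(z)$ is strictly decreasing on $[0,\infty)$. For $0\le z\le1/2$, $\mu(z)\ge(1+z)^{-2}$.*

**PROOF:** Let $X=\sqrt zZ$ with $z>0$. Let $\tilde E$ denote expectation after reweighting by $\operatorname{sech}X$, and put $a=\tilde E(X\tanh X)$. Gaussian integration by parts gives

$$a=z(1-2\tilde E\tanh^2X)\ge z(1-2a).$$

Hence

$$\frac{\mu'(z)}{\mu(z)}=-\frac12-\frac a{2z}\le-\frac{1+z}{1+2z}<-\frac1{1+z}.$$

Also, $\operatorname{sech}y\ge e^{-y^2/2}$ gives $\mu(z)\ge e^{-z/2}(1+z)^{-1/2}$, which is at least $(1+z)^{-2}$ for $z\le1/2$. □

The inequality of arithmetic and geometric means gives

$$1+z\ge\tfrac32(2z)^{1/3}. \tag{A.1}$$

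Since $z^*>0$, it follows that $c^*\le(1+z^*)\mu(z^*)<1$.

The next proof tilts the process by an additive functional, as in efficiency proofs for empirical estimators (cf. Greenwood and Wefelmeyer, 1995). Random cuts keep the tilted process inside the neighborhoods.

**LEMMA A-2:** *Suppose MIX and (1) hold. Let $g\in L^2(\varphi)$ be odd and satisfy $\langle g,u\rangle\le b_i(u)$ for all bounded odd $u$. Then*

$$R_i^*\ge w_1+g_1^2\,\mu(z),\qquad z=\sum_{k\ge3}g_k^2/w_k .$$

**PROOF:** Take $u=\operatorname{sgn}g$ for $i=C,V$, and $u(y)=\operatorname{sgn}(y)1(|y|>c)$ for $i=K$. This gives

$$\int|g|\varphi\le t\ \ (C),\qquad \tfrac12\int|g|\varphi\le t\ \ (V),\qquad \sup_c\Big|\int_{-\infty}^cg\varphi\Big|\le t\ \ (K). \tag{A.2}$$

The left sides are continuous on $L^2(\varphi)$. By shrinking $g$ slightly and truncating its Hermite series, we may assume that $g$ is a polynomial and that the relevant inequality is strict.

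*Step 1: Construction.* Let $\epsilon=\pm1$, and let $\eta$ range over a finite set of real numbers. For each pair $(\eta,\epsilon)$ put

$$h=\eta H_1/w_1+\epsilon\sum_{k\ge3}g_kH_k/w_k,\qquad \theta_n=(\eta-\epsilon g_1)/\sqrt n .$$

If $w_1=0$, take $\eta=0$ and omit the first term of $h$.

Cut the integers between each pair of neighbors, independently, with probability $\nu=n^{-1/10}$. Given the cuts, let the resulting blocks of observations be independent. Under $P_0$, each block $I$ has the mean zero Gaussian law with correlations $\rho_l$. Under $P_h$, its density relative to that law is

$$1+\tanh(S_I/\sqrt n),\qquad S_I=\sum_{j\in I}h(Y_j).$$

This is a density because $h$ is odd. The process is stationary under $P_h$.

Given the cuts, $E_0S_I^2=|I|\sigma^2(h)+o(|I|)$ as $|I|\to\infty$. The block that contains a given site has expected length at most $2/\nu$. Hence removing the tilt from the blocks that contain two given sites changes $P_h$ by $O((n\nu)^{-1/2})=O(n^{-9/20})$ in variation.

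*Step 2: Assumption F1.* Let $A$ and $A'$ be events determined by $\{Y_j:j\le k\}$ and $\{Y_j:j\ge k+l\}$. Remove the tilt from the blocks containing $k$ and $k+l$. Given the cuts, the covariance of the indicators of $A$ and $A'$ is then at most $\alpha_\Omega(l)$ in absolute value. Their conditional probabilities depend only on the cuts to the left of $k$ and to the right of $k+l$, respectively, and so are independent. Thus the $l$th mixing number of $P_h$ is at most $\alpha_\Omega(l)+O(n^{-9/20})$. For large $n$ this is at most $\alpha(l)$ for all $l\le n^{1/5}$.

For $l>n^{1/5}$, work under $P_h$ and divide the $l$ cut positions between $k$ and $k+l$ into two halves. Intersect $A$ with the event that the left half contains a cut, and $A'$ with the event that the right half does. The resulting events are independent. So the mixing number is at most

$$4(1-\nu)^{\lfloor l/2\rfloor}\le4e^{-\sqrt l/3}\le l^{-2}$$

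for large $n$.

*Step 3: Assumption F3.* Under $P_0$, a pair at lag $l$ has the parametric Gaussian law unless a cut separates it, in which case its components are independent. These two laws differ by $O(|\rho_l|)$ in variation, and separation has probability at most $\nu l$. Since $l|\rho_l|$ is bounded, all bivariate laws under $P_h$ are within Prohorov distance $O(\nu)=o(d(n))$ of the parametric laws with mean $\theta_n$.

*Step 4: Assumption F2.* Let $f_h$ be the marginal density under $P_h$, and let $I$ be the block containing site 0. Since $|\tanh y-y|\le y^2$, replacing $\tanh$ by the identity changes $f_h$ by $O(1/(n\nu))=o(n^{-1/2})$ in $L^1$. Also,

$$E_0(S_I\mid Y_0=y)=\sum_kh_kH_k(y)\sum_l(1-\nu)^{|l|}\rho_l^k\to Wh(y)$$

coefficient by coefficient. Therefore

$$\Delta_h:=\sqrt n(f_h-\varphi_{\theta_n})\to\epsilon g\varphi\quad\text{in }L^1.$$

For $i=V,K$, the strict form of (A.2) now gives F2 for large $n$.

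For $i=C$, we have $\int\max_h|\Delta_h|\to\int|g|\varphi<t$. For large $n$, choose a probability density $\kappa_n\ge\max_h|\Delta_h|/t$. Replace each observation, independently with probability $t/\sqrt n$, by a draw from $\kappa_n$. The new marginal density is at least $(1-t/\sqrt n)\varphi_{\theta_n}$, as F2 requires. This operation does not increase mixing numbers, and it moves bivariate laws by $O(n^{-1/2})$. It is the same for all $h$, so it cannot reduce a Bayes risk.

*Step 5: The Bayes risk.* Reveal the cuts and the complete blocks that meet $\{1,\dots,n\}$, before any replacements. The log likelihood ratio of $P_h$ to $P_0$ is

$$\sum_I\{S_I/\sqrt n-\log\cosh(S_I/\sqrt n)\}.$$

With probability tending to one, there are $o(n)$ such blocks, none is longer than $n^{1/5}$, and their total length is $n+o(n)$. Given such cuts, the $S_I$ are independent and centered under $P_0$, and

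$$n^{-1}\sum E_0S_I^2\to\sigma^2(h),\qquad n^{-2}\sum E_0S_I^4=O\Big(n^{-2}\sum|I|^4\Big)\to0.$$

The same holds for linear combinations of the functions $h$. Apply Lyapunov's theorem and $\log\cosh y=y^2/2+O(y^4)$. The likelihood ratios converge jointly in law to those for two independent observations distributed as $N(\eta,w_1)$ and $N(\epsilon\sqrt z,1)$.

Give $\epsilon$ the uniform prior, independently of $\eta$. In the limit experiment, the Bayes risk for $\eta-\epsilon g_1$ is the Bayes risk for $\eta$ plus $g_1^2\mu(z)$. Finitely supported priors bring the first term arbitrarily close to $w_1$.

For a finite prior, the Bayes risk is the $P_0$ expectation of a continuous nonnegative function of the likelihood ratios. Its lower limit is therefore at least the limiting Bayes risk. Finally, the targets $\sqrt n\theta_n$ lie in a fixed bounded interval. Projecting $\sqrt nT_n$ onto this interval shows that truncating the loss at a large $a$ does not affect the bound. □

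**PROOF OF LEMMA 1:** Let $O_\gamma u(y)=Eu(\gamma y+\sqrt{1-\gamma^2}Z)$. This operator is self-adjoint, preserves oddness, multiplies $u_k$ by $\gamma^k$, and does not increase $b_i$. The function $O_\gamma\psi/\gamma$ is feasible in (2), so

$$B^2(1+x)\le B^2(\gamma^{-2}+\gamma^4x).$$

Letting $\gamma\uparrow1$ gives $x\le1/2$.

Next, let $u$ be odd with $b_i(u)<\infty$. For small $\lambda>0$, the feasible function $(1-\lambda u_1)\psi+\lambda u$ has bias at most $B+\lambda[b_i(u)-u_1B]$. Optimality of $\psi$ yields

$$B\,b_i(u)+\langle W\psi,u\rangle-u_1R_i^M\ge0.$$

Thus $g=(R_i^MH_1-W\psi)/B$ satisfies the hypothesis of Lemma A-2, with

$$g_1=B(1+x),\qquad\sum_{k\ge3}g_k^2/w_k=x.$$

So does $O_\gamma g$, because $\langle O_\gamma g,u\rangle\le b_i(O_\gamma u)\le b_i(u)$. Its first coefficient is $\gamma B(1+x)$, and its value of $z$ is at most $\gamma^6x$. Since $\mu$ is decreasing, (3) follows. Taking $\gamma=1$ and using Lemma A-1 gives $R_i^*\ge B^2$. □

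**PROOF OF LEMMA 2:** Summing a geometric series gives

$$w_k=E\,\frac{1-r^{2k}}{1-2r^k\cos(\Lambda_1+\dots+\Lambda_k)+r^{2k}},$$

where the $\Lambda_j$ are independent copies of $\Lambda$. When their sum is zero, the fraction is $(1+r^k)/(1-r^k)\in[D/k,2D]$. Otherwise its denominator is bounded below by a positive constant depending only on $s$, and its numerator is at most $\min\{1,2k/D\}$.

By symmetry, $p_{2j}$ is the sum of squares of a probability vector with $s$ entries. Hence $p_{2j}\ge1/s$. The last assertion follows from $p_k\ge p_jp_{k-j}$. □

**LEMMA A-3:** *Fix $t>0$ and an odd $m$. Consider a sequence of models with $D\to\infty$ and $w_k\ge c_0D/k$ for all odd $k>m$, where $c_0>0$. In each model let $\psi$ be odd and normalized, with $J_i(\psi)=O(\ell^2)$. Put $P=\sum_{k\le m}\psi_kH_k$. Then along a subsequence there is a $q\in\mathcal Q_m$ such that*

*(i) $P(\ell x)/\ell\to q(x)$ coefficient by coefficient;*

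*(ii) $\psi(\ell x)/\ell\to q(x)$ weak-star in $L^\infty(-1,1)$;*

*(iii) $\liminf b_i(\psi)/(t\ell)\ge N_i(q)$.*

**PROOF:** The hypotheses give $\operatorname{ess\,sup}|\psi|=O(\ell)$ and $\sum_{k>m}\psi_k^2/k=O(\ell^2/D)$. Let $\zeta$ be smooth and supported in $[-a,a]$, where $a<1$. Put $v(y)=\zeta(y/\ell)/\varphi(y)$. Then

$$\sum_kkv_k^2=\|v'\|^2=O(\ell^3e^{a^2\ell^2/2})=O(\ell^3D^{a^2}).$$

By the Cauchy–Schwarz inequality,

$$\Big|\int(\psi-P)(y)\,\zeta(y/\ell)\,dy\Big|^2=\Big|\sum_{k>m}\psi_kv_k\Big|^2=O(\ell^5D^{a^2-1})\to0.$$

Choose a subsequence along which the bounded functions $\psi(\ell x)/\ell$ converge weak-star. The polynomials $P(\ell x)/\ell$ have the same limit in the sense of distributions on $(-1,1)$. They lie in a finite dimensional space, so their coefficients converge and the limit is an odd polynomial $q$.

Moreover, $1=\psi_1=EP'(Z)\to q'(0)$. Part (iii) follows from lower semicontinuity of the supremum norm and of total variation. □

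**PROOF OF THEOREM 1:** Suppose first that $m<\infty$. By Lemma 2, $w_k=O(1/D)$ for odd $k\le m$, $\sup_kw_k=O(D)$, and the condition on $w_k$ in Lemma A-3 holds. Since $e^{-L^2/2}\le e^{-\ell}/D$,

$$E[|Z|^j1(|Z|>L)]=o(1/D)\quad\text{for every fixed }j. \tag{A.3}$$

For $q\in\mathcal Q_m$, put $P(y)=Lq(y/L)$ and $u(y)=P([y]_{-L}^L)$. Then $\|P-H_1\|\to0$ and $\sigma(P)\to0$. By (A.3), $\|u-P\|^2=o(1/D)$, so $\sigma(u-P)\to0$. Thus $u_1\to1$, $\sigma(u)\to0$, and $b_i(u)=tLN_i(q)$. It follows that

$$J_i(u/u_1)\sim[N_i(q)\,t\ell]^2.$$

Choosing $q$ to minimize $N_i$ gives the upper bound in (a) and the first assertion of (b).

Now apply Lemma A-3 to the solutions of (2), along an arbitrary sequence $r\uparrow1$. It gives $\liminf B/(t\ell)\ge e_i(m)$. Since $R_i^*\ge B^2$ by Lemma 1, part (a) follows. For the converse in (b), Lemma A-3 shows that every subsequential limit $q$ has $N_C(q)\le1/m$. Hence $q=q_m$.

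For (c), the choice $q(x)=x$ above gives $\limsup R_i^{\rm Hub}/R_i^*\le m^2$. Conversely, consider Huber functions with truncation points $b$ and risks $O(\ell^2)$. If $b/\ell\le a<1$ along a subsequence, the polynomial $q$ of Lemma A-3 is constant on $(a,1)$. This contradicts $q'(0)=1$. So $\liminf b/\ell\ge1$. A normalized Huber function has supremum $b/\Pr(|Z|\le b)\ge b$, which gives the matching lower bound.

For nondecreasing $\psi$ with risk $O(\ell^2)$, the limit $q$ is nondecreasing on $[-1,1]$. Hence $N_C(q)=\frac12\int_{-1}^1q'$, with $q'\ge0$ and $q'(0)=1$. Write $m=4j\pm1$ with $j\ge1$, and let $a_j=\binom{2j}j4^{-j}$.

Use the Gauss rule with $2j+1$ nodes if $m=4j+1$, and the Lobatto rule with $2j+1$ nodes if $m=4j-1$. Each has positive weights and integrates $q'$ exactly. Their weights at zero are $2/[(2j+1)^2a_j^2]$ and $2/[2j(2j+1)a_j^2]$, respectively (Davis and Rabinowitz, 1984). The standard inequality $a_j^2\le1/(3j+1)$ then gives

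$$mN_C(q)\ge\begin{cases}\dfrac{(4j+1)(3j+1)}{(2j+1)^2},&m=4j+1,\\[2ex]\dfrac{(4j-1)(3j+1)}{2j(2j+1)},&m=4j-1.\end{cases} \tag{A.4}$$

Both expressions are at least 2. This proves (c).

Finally, let $m=\infty$. By Lemma 2, the odd-indexed $w_k$ are uniformly bounded and each tends to zero. Hence $\sigma^2(\psi)\to0$ for the median, $\psi=\sqrt{\pi/2}\operatorname{sgn}$. Every normalized function has essential supremum at least $1/E|Z|=\sqrt{\pi/2}$ in absolute value, so the median minimizes each $b_i$. Part (d) follows from $R_i^*\ge B^2$. □

Let $\mathcal K$ be the convex hull of $\{(y,y^3):|y|\le1\}$, and define

$$\chi(X)=(2z^*)^{1/6}\tanh(\sqrt{z^*}X).$$

**LEMMA A-4:** *For every $(x_1,x_3)\in\mathcal K$,*

$$E[x_1-\chi(x_3/\sqrt2+Z)]^2\le\tfrac23c^*.$$

**PROOF:** Write $z=z^*$ and $\omega=2z\le1$. Rescale by $\vartheta=\omega^{-1/6}x_1$ and $x=\omega^{-1/2}x_3$, so that $|x|\le\bar x:=\omega^{-1/2}$. Put

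$$M(x)=E\tanh(zx+\sqrt zZ),\qquad Q(x)=E\operatorname{sech}^2(zx+\sqrt zZ).$$

Then $M'=zQ$. The risk in the lemma is $\omega^{1/3}\varrho(\vartheta,x)$, where

$$\varrho(\vartheta,x)=\vartheta^2-2\vartheta M(x)+1-Q(x).$$

We must show that $\varrho\le\mu(z)$.

The function $\varrho$ is convex in $\vartheta$ and is unchanged when both arguments change sign. So it suffices to consider the largest $\vartheta$ for each $x$, that is, the least concave majorant of $x^{1/3}$ on $[-\bar x,\bar x]$. This majorant equals $x^{1/3}$ on $[\bar x/8,\bar x]$. On $[-\bar x,\bar x/8]$ it is a chord of slope $\lambda=\frac43\omega^{1/3}$.

Since $\operatorname{sech}^2$ has a positive Fourier transform, so does $Q$. Hence $Q\le Q(0)$ and $|Q''|\le|Q''(0)|$. Gaussian integration by parts gives

$$|Q''(0)|=z^{3/2}\big|E[Z(\operatorname{sech}^2)'(\sqrt zZ)]\big|\le z^{3/2}\sqrt{\frac2\pi}\,\frac4{3\sqrt3}\le A:=0.22\,\omega^{3/2}.$$

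Therefore $|Q'(x)|\le A|x|$ and $Q(x)\ge Q(0)-Ax^2/2$. Also $M(x)\le zQ(0)x$ for $x\ge0$, and $Q(0)\ge Ee^{-zZ^2}\ge2^{-1/2}$.

Let $G(x)=\varrho(x^{1/3},x)$ for $0<x\le\bar x$. These bounds give

$$\begin{aligned}G''&=-\tfrac29x^{-4/3}+\tfrac49x^{-5/3}M-\tfrac43zx^{-2/3}Q-2zx^{1/3}Q'-Q''\\&\le-\tfrac29x^{-4/3}-\tfrac89zQ(0)x^{-2/3}+\tfrac83zAx^{4/3}+A\\&\le\omega^{4/3}\Big(-\tfrac29-\tfrac4{9\sqrt2}+\tfrac73(0.22)\Big)<0.\end{aligned}$$

For the last line, note that the second line is increasing in $x$, evaluate it at $\bar x$, and use $\omega\le1$. Thus $G$ is concave.

By symmetry, $G(x)$ is also the average risk of our rule under the uniform prior on the two points $\pm(x^{1/3},x)$. Hence

$$G(x)\ge\Gamma(x):=x^{2/3}\mu(zx^2),$$

with equality at $x=1$, where the rule is Bayes. Both functions are smooth on $(0,\infty)$ and the inequality holds there, so $G'(1)=\Gamma'(1)$. By (5), $x=1$ maximizes $\Gamma$ on $(0,\bar x]$. Thus $\Gamma'(1)(x-1)\le0$ on that interval. Concavity now gives $G(x)\le G(1)=\mu(z)$.

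Along the chord, use $Q\le1$ and $|\vartheta x|\le\omega^{-2/3}$. The second derivative of $\varrho$ with respect to $x$ is

$$2\lambda^2-4\lambda zQ-2z\vartheta Q'-Q''\ge2\lambda(\lambda-\omega)-2A\ge\tfrac89\omega^{2/3}-0.44\,\omega^{3/2}>0.$$

So the maximum along the chord occurs at an endpoint. The endpoint values are $G(\bar x)$ and $G(\bar x/8)$, and both are at most $\mu(z)$. □

Let $\tilde\theta_n$ be the sample median, rounded to the grid $n^{-1/2}\mathbb Z$.

**LEMMA A-5:** *Let $i=C$ or $V$, and let $u$ be odd, bounded, and Lipschitz. Along any sequence $F_n\in\mathcal F_n^i(\theta_n)$,*

$$n^{-1/2}\sum_ju(Y_j-\tilde\theta_n)=n^{-1/2}\sum_ju(Y_j-\theta_n)-u_1\sqrt n(\tilde\theta_n-\theta_n)+o_p(1). \tag{A.5}$$

*The first term on the right, centered at its mean, converges in law to $N(0,\sigma^2(u))$. For finitely many such functions the limit is jointly normal.*

**PROOF:** Functions of $Y_j$ and $Y_{j+l}$ that are bounded by $c$ have covariance at most $4c^2\alpha(l)$ in absolute value. Chebyshev's inequality for the empirical distribution function therefore shows that $\sqrt n(\tilde\theta_n-\theta_n)$ is tight. Because of the rounding, it suffices to prove (A.5) for nonrandom shifts $\delta=O(n^{-1/2})$.

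The function $u(y-\delta)-u(y)$ is uniformly $O(n^{-1/2})$. Its normalized sum thus has variance $O(1/n)$. By F2, each summand has mean $-u_1\delta+O(1/n)$. This proves (A.5).

By F3, the covariances at each fixed lag converge to their Gaussian values, uniformly in $j$. By F1, the variance of the normalized sum then converges to $\sigma^2(u)$. We now use a special case of the central limit theorem of Rio (1995). For a uniformly bounded centered array whose mixing numbers have a fixed summable bound, $n^{-1/2}$ times the row sum is asymptotically normal whenever its variance converges. Joint convergence follows by taking linear combinations. □

**PROOF OF THEOREM 2:** (a) In the notation of Lemma 1, $R_i^M-w_1=B^2(1+x)$. So it suffices to find $\gamma\in(0,1]$ such that

$$(1+x)\gamma^2\mu(\gamma^6x)\ge c^*.$$

If $x\ge z^*$, take $\gamma^6=z^*/x$ and use (A.1). If $x<z^*$, take $\gamma=1$. Lemma A-1 and (A.1) then give $(1+x)\mu(x)\ge(1+z^*)\mu(z^*)\ge c^*$.

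(b) Consider $i=C$ first. The correlations (6) have the form (4) with $s=15$. For $0\le\delta\le1/2$ we have $p_1=0$ and $p_5\ge4^{-5}$. By Lemma 2, uniformly in such $\delta$,

$$w_1=O(1/D),\qquad\sup_kw_k=O(D),\qquad w_k\ge c_0D/k\quad\text{for odd }k\ge5.$$

The weight $w_3$ is continuous in $\delta$. It is $O(1/D)$ at $\delta=0$, and is at least a positive multiple of $D$ at $\delta=1/2$. For $r$ near one we can therefore choose $\delta$ so that

$$w_3=t^2L^6/3.$$

*Lower bound for M-estimators.* Take any sequence of odd normalized functions with $J_C(\psi)=O(\ell^2)$, and apply Lemma A-3 with $m=3$. Write the limit as $q(x)=x+cx^3$. Since $H_3=(y^3-3y)/\sqrt6$, we have $\ell^2\psi_3\to\sqrt6\,c$. Along the subsequence,

$$\liminf\frac{J_C(\psi)}{t^2\ell^2}\ge N_C(q)^2+2c^2\ge(1+c)^2+2c^2\ge\frac23 .$$

Hence $\liminf R_C^M/(t\ell)^2\ge2/3$.

*A better estimator.* Put $u(y)=[y]_{-L}^L$ and $v=u^3-\beta u$, where $\beta$ is chosen so that $v_1=0$. By (A.3), the quantities $\|u-H_1\|$, $|\beta-3|$, and $\|v-\sqrt6H_3\|$ are all $o(D^{-1/2})$. Consequently,

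$$u_1\to1,\qquad\sigma(u)\to0,\qquad\sigma(v)=\sqrt2\,tL^3+o(1).$$

Define

$$T_n=\tilde\theta_n+\frac1{nu_1}\sum_{j=1}^nu(Y_j-\tilde\theta_n)-\frac{tL}{\sqrt n}\,\chi\left(\frac{\sum_{j=1}^nv(Y_j-\tilde\theta_n)}{\sqrt n\,\sigma(v)}\right). \tag{A.6}$$

Fix $r$, and take any sequence $F_n\in\mathcal F_n^C(\theta_n)$. Odd functions have Gaussian mean zero. So by F2, the means of $n^{-1/2}\sum u(Y_j-\theta_n)$ and $n^{-1/2}\sum u(Y_j-\theta_n)^3$ equal $tLx_1$ and $tL^3x_3$ for some $(x_1,x_3)\in\mathcal K$. Pass to a subsequence along which this point converges.

By Lemma A-5, $\sqrt n(T_n-\theta_n)/(tL)$ converges in law to

$$x_1/u_1+Z'-\chi(X),$$

where $Z'$ is centered normal with standard deviation $\sigma(u)/(tLu_1)$, and

$$X\sim N\big(t(L^3x_3-\beta Lx_1)/\sigma(v),\,1\big).$$

The truncated loss is bounded and continuous. Hence $R_C(T)/(tL)^2$ is at most the supremum over $\mathcal K$ of the second moment of this limit.

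As $r\uparrow1$, the variance of $Z'$ tends to zero and the mean of $X$ tends to $x_3/\sqrt2$, uniformly on $\mathcal K$. Since $\chi$ is bounded and Lipschitz, Lemma A-4 gives

$$\limsup R_C(T)/(t\ell)^2\le\tfrac23c^*.$$

Therefore $\limsup R_C^*/R_C^M\le c^*$. Part (a) gives the reverse inequality.

For $i=V$, center at $\theta_n$. Each marginal then differs from $\Phi_0$ by $\varepsilon(G^+-G^-)$, where $G^+$ and $G^-$ are distributions and $\varepsilon<t/\sqrt n$. On odd functions this signed measure acts as $(2t/\sqrt n)G$, where $G$ is a mixture of $G^+$, the reflection of $G^-$, and a point mass at zero. Since also $b_V=2b_C$, the argument above applies with $2t$ in place of $t$. □

## REFERENCES

Andrews, D. W. K. (1988). Robust estimation of location in a Gaussian parametric model. *Advances in Econometrics* 7, 3–44.

Bickel, P. J. (1981). Quelques aspects de la statistique robuste. *Lecture Notes in Mathematics* 876, 1–72. Springer.

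Casella, G., and W. E. Strawderman (1981). Estimating a bounded normal mean. *Annals of Statistics* 9, 870–878.

Davis, P. J., and P. Rabinowitz (1984). *Methods of Numerical Integration*, 2nd ed. Academic Press.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Donoho, D. L., R. C. Liu, and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics* 18, 1416–1437.

Gastwirth, J. L., and H. Rubin (1975). The behavior of robust estimators on dependent data. *Annals of Statistics* 3, 1070–1100.

Greenwood, P. E., and W. Wefelmeyer (1995). Efficiency of empirical estimators for Markov chains. *Annals of Statistics* 23, 132–143.

Harvey, A. C. (1989). *Forecasting, Structural Time Series Models and the Kalman Filter*. Cambridge University Press.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 73–101.

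Ibragimov, I. A., and R. Z. Has'minskii (1984). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory of Probability and Its Applications* 29, 18–32.

Ibragimov, I. A., and Y. A. Rozanov (1978). *Gaussian Random Processes*. Springer.

Lee, C.-H., and R. D. Martin (1986). Ordinary and proper location M-estimates for autoregressive-moving average models. *Biometrika* 73, 679–686.

Portnoy, S. L. (1977). Robust estimation in dependent situations. *Annals of Statistics* 5, 22–43.

Portnoy, S. L. (1979). Further remarks on robust estimation in dependent situations. *Annals of Statistics* 7, 224–231.

Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer.

Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. *ESAIM: Probability and Statistics* 1, 35–61.

Sacks, J., and W. E. Strawderman (1982). Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III*, Vol. 2, 287–304. Academic Press.

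Van Vleck, J. H., and D. Middleton (1966). The spectrum of clipped noise. *Proceedings of the IEEE* 54, 2–19.
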